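# Optimal Data-Dependent Puncturing and Quantization of a Spiked Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy rank-one tensor is stored tile by tile, each tile being punctured or quantized by a rule that may depend arbitrarily on its content. We determine the smallest error achievable by any such policy and any estimator, whenever the effective signal strength exceeds an explicit constant. It is the error obtained from the complete tensor with the signal strength $\beta$ replaced by $\sqrt\kappa\,\beta$, where $\kappa$ is the largest share of the energy of *pure noise* that can be reconstructed within the budget. We compute $\kappa$ for a budget in entries and for a budget in bits. Hard thresholding is never optimal, although it is optimal to first order when few entries are kept. The smallest budget allowing any recovery corresponds to $\kappa\asymp\beta^{-3}$, rather than $\beta^{-2}$.

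## 1 Introduction

A three-way array with sides of a few thousand holds billions of numbers, while the rank-one structure sought in it has only a few thousand parameters. It is tempting to discard most of the data before any inference. Lebeau [1] measured what is lost when each entry of a spiked tensor is kept at random with probability $\varepsilon$. Under an independence heuristic, the best rank-one approximation behaves as it does on the complete tensor [2], with $\beta$ replaced by $\sqrt\varepsilon\,\beta$. That paper ends by suggesting that policies which look at the data, such as hard thresholding or quantization, could do much better. We ask what the best of *all* such policies achieves.

Specific policies are fairly well understood. Puncturing and quantization of kernel matrices are analyzed in [3, 4], and tensor sparsification in [5]. A fixed entrywise channel acts on a spiked model only through its Fisher information [6, 7], and a random spherical code acts like additive Gaussian noise [8]. Less is known about bounds valid for every policy. Memory and communication lower bounds [9, 10] give orders of magnitude, and the exact solution of the CEO problem [11] concerns a Gaussian source with independent coordinates. A spiked tensor raises two further difficulties. A large piece of it is itself a spiked tensor, in which an encoder may search for the spike. The budget may also be spent very unevenly.

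We consider the model
$$
T=X+Z\in\mathbb R^{n_1\times n_2\times n_3},\qquad X=\sqrt\gamma\;x\otimes y\otimes z,\qquad \gamma=\beta^2N/D,
$$
where $N=n_1+n_2+n_3$, $D=n_1n_2n_3$, and $w=(x,y,z)$ and $Z$ are independent with i.i.d. $\mathcal N(0,1)$ entries. We let $N\to\infty$ with fixed positive ratios $c_\ell=n_\ell/N$. Up to a factor $\sqrt N$, this is the model of [1] with Gaussian factors in place of unit vectors. The quality of an observation $O$ is the error of the best estimator,
$$
\mathrm{Err}(O)=\frac{\mathbb E\|X-\mathbb E[X\mid O]\|^2}{\beta^2N}\in[0,1].
$$

**Definition 1.** A *rule* of length $p$ is a measurable map $f$ on $\mathbb R^p$. It may depend on a random seed, which is independent of the data and is included in the output.

- A *puncturing rule* maps $T$ to $(B,T\odot B)$, where the mask $B\in\{0,1\}^p$ is any function of $T$ and the seed. Its cost is the number of kept entries.
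- A *quantization rule* maps $T$ to a word of a binary prefix code. Its cost is the length of the word.

The *gain* of $f$ is $\frac1p\mathbb E\|\mathbb E[Z\mid f(Z)]\|^2$, where $Z\sim\mathcal N(0,\mathrm{Id}_p)$. We denote by $\kappa_{\rm p}(\varepsilon)$ the supremum of the gains of puncturing rules, of any length, whose expected cost on $Z$ is at most $\varepsilon p$. We define $\kappa_{\rm q}(R)$ in the same way for quantization rules with expected cost at most $Rp$.

Both functions are nondecreasing. They are concave, because the seed can choose between two rules. By Shannon's theorem [12], $\kappa_{\rm q}(R)=1-4^{-R}$, and this value is approached by fixed-length codes. We compute $\kappa_{\rm p}$ in Theorem 4.

**Definition 2.** Partition $[n_2]$ and $[n_3]$ into blocks $J$ and $K$ of size $o(N)$, and call the sets $\Omega=[n_1]\times J\times K$ *tiles*. A *policy* applies one rule to each tile, with independent seeds. It has budget $\varepsilon>0$ (puncturing) or $R>0$ (quantization) if its expected total cost is at most $(\varepsilon+o(1))D$ or $(R+o(1))D$. We write $\kappa$ for $\kappa_{\rm p}(\varepsilon)$ or $\kappa_{\rm q}(R)$ accordingly.

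This covers everything that acts on entries, on fibers of the first mode, or on cubic chunks of side $o(N)$. A tile may hold as many as $N^3/\log N$ entries. The rules may depend on $N$, on $\beta$ and on the tile, and their computing time is unrestricted. Some locality is necessary, since an encoder holding the whole tensor could run the estimation itself and store only the result.

Let $\pi(\lambda)=r_1r_2r_3$, where $(r_1,r_2,r_3)$ is the largest solution in $(0,1)^3$ of
$$
\frac{c_\ell\, r_\ell^2}{1-r_\ell}=\lambda\, r_1r_2r_3,\qquad \ell=1,2,3. \tag{1}
$$
The $r_\ell$ are the squared alignments predicted in [1, 2] for a complete tensor with signal strength $\sqrt\lambda$. Let $\beta_0^2$ be the value of $\lambda$ at which $\min_\ell r_\ell=e^{-1/3}$; Section 3.3 shows that it is well defined. For a cubic tensor, $r_\ell=\frac12\big(1+\sqrt{1-4/(3\lambda)}\big)$ and $\beta_0\approx1.281$, while the solution first appears at strength $1.155$.

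**Theorem 1.** *Assume $\sqrt\kappa\,\beta>\beta_0$. The output $O$ of every policy within the budget satisfies*
$$
\liminf_{N\to\infty}\mathrm{Err}(O)\ \ge\ 1-\pi(\kappa\beta^2).
$$
*Conversely, for every $\eta>0$, some policy within the budget, which repeats one rule of fixed length, satisfies $\limsup\mathrm{Err}(O)\le1-\pi(\kappa\beta^2)+\eta$.*

The best way to store the signal is therefore the best way to store the noise. The lower bound is the main contribution. Section 2 shows that every policy is dominated by a linear Gaussian observation, and Section 3 finds the best such observation. Section 4 completes the proof, computes $\kappa_{\rm p}$, and shows that a lower bound on $\sqrt\kappa\,\beta$ is needed. No heuristic is assumed.

**Notations.** Tensors are viewed as vectors of $\mathbb R^D$, and $X_\Omega$, $y_J$, $z_K$ denote restrictions. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $I$, $H$ and $\mathrm{KL}$ for mutual information, entropy and relative entropy, in nats. Constants $C$ and terms $o(\cdot)$ are uniform in the tile, the rules and the conditioning. A policy remains a policy when blocks are merged, so we assume that all block sizes lie in $[b,3b]$, with $\sqrt N\le b=o(N)$.

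## 2 Associated Gaussian Model

For a $D\times D$ matrix $A\succeq0$, let $Y_A=A^{1/2}X+Z$ with fresh noise, and set $\mathrm{Err}(A)=\mathrm{Err}(Y_A)$ and $\mathcal I(A)=I(w;Y_A)$. By sufficiency, the pair $(Y_A,Y_{A'})$ is equivalent to $Y_{A+A'}$. We call a matrix *tile-diagonal* if it is block-diagonal along the tiles.

### 2.1 Gaussian Side Information

Let $v$ be a square-integrable random vector, $a$ a fixed vector, and $O=\sqrt h\,v+g$ with $g$ an independent standard Gaussian vector. Then
$$
\tfrac h2\|\mathbb Ev-a\|^2\le \mathrm{KL}\big(\mathcal L(O)\,\big\|\,\mathcal N(\sqrt h\,a,\mathrm{Id})\big)\le\tfrac h2\mathbb E\|\mathbb E[v\mid O]-a\|^2, \tag{2}
$$
$$
\tfrac h2\mathbb E\|v-\mathbb E[v\mid O]\|^2\le I(v;O)\le\tfrac h2\mathbb E\|v-\mathbb Ev\|^2. \tag{3}
$$
Indeed, by the I-MMSE relation [13], the middle terms are half the integrals over $u\in[0,h]$ of $\mathbb E\|\hat v_u-a\|^2$ and $\mathbb E\|v-\hat v_u\|^2$, where $\hat v_u=\mathbb E[v\mid\sqrt u\,v+g]$. Both integrands are monotone.

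We use the side information $S_t=tw+W_t$, where $W$ is an independent Brownian motion in $\mathbb R^N$. By (3), for any observation $O$,
$$
t\mapsto I(w;O\mid S_t)\quad\text{is }(N/2)\text{-Lipschitz}. \tag{4}
$$
If $\mathcal G$ is generated by observations independent of $W$, we let $\mathcal G_t$ be generated by $\mathcal G$ and $(S_u)_{u\le t}$. Part (i) of the next lemma is the usual pinning estimate (see [14]). Part (ii) says that a small amount of information cannot move a pinned posterior mean.

**Lemma 1.** *Let $v$ consist of $k$ coordinates of $w$. Set $\hat v_t=\mathbb E[v\mid\mathcal G_t]$ and $e_t=\mathbb E\|\hat v_{t+h}-\hat v_t\|^2$, with $h>0$.*

*(i) We have $\int_0^\infty\mathbb E\|\mathrm{Cov}(v\mid\mathcal G_t)\|_{\rm F}^2\,dt\le k$ and $\int_0^\infty e_t\,dt\le hk$.*

*(ii) For any random variable $V$, $\;\mathbb E\|\mathbb E[v\mid\mathcal G_t,V]-\hat v_t\|^2\le e_t+\frac2hI(v;V\mid\mathcal G_t)$.*

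*Proof.* The function $m(t)=\mathbb E\|v-\hat v_t\|^2\in[0,k]$ has derivative $-\mathbb E\|\mathrm{Cov}(v,w\mid\mathcal G_t)\|_{\rm F}^2$, and $e_t=m(t)-m(t+h)$. This gives (i).

For (ii), let $O=\sqrt h\,v+g$ with fresh $g$, and $Q=\mathcal N(\sqrt h\,\hat v_t,\mathrm{Id})$. Then
$$
\mathbb E\,\mathrm{KL}(\mathcal L(O\mid\mathcal G_t,V)\|Q)=I(O;V\mid\mathcal G_t)+\mathbb E\,\mathrm{KL}(\mathcal L(O\mid\mathcal G_t)\|Q).
$$
Bound the left side from below by (2). On the right, the first term is at most $I(v;V\mid\mathcal G_t)$. The second is at most $he_t/2$ by (2), since $O$ can be realized from $S_{t+h}-S_t$. ∎

### 2.2 Likelihood of a Compressed Tile

Fix a tile $\Omega=[n_1]\times J\times K$ with rule $f$, and $\delta\in(0,1/2]$. Split the noise on $\Omega$ as $\sqrt\delta\,Z'+\sqrt{1-\delta}\,Z''$. We help the estimator by revealing $Z'$, and let $P_a$ be the law of the *enhanced output*
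$$
\big(f(a+\sqrt\delta\,Z'+\sqrt{1-\delta}\,Z''),\ Z'\big).
$$
The channel $a\mapsto P_a$ is a degradation of $a\mapsto\mathcal N(2a,\mathrm{Id})$.

Let $\mathcal E=\{\|x\|^2\le2n_1,\ \|y_J\|^2\le2|J|,\ \|z_K\|^2\le2|K|\}$, whose complement has probability at most $e^{-\sqrt N/C}$. Put $\mu=X_\Omega1_{\mathcal E}$. For any degradation of $\mathcal N(2a,\mathrm{Id})$, conditioning on $1_{\mathcal E}$ shows that replacing the input $X_\Omega$ by $\mu$ changes $I(w;\text{output}\mid\mathcal G)$ by at most
$$
H(1_{\mathcal E})+2\,\mathbb E\big[\|X_\Omega\|^21_{\mathcal E^c}\big]. \tag{5}
$$
This is smaller than any power of $1/N$.

Let $\mu'$ be an independent copy of $\mu$, and $\rho=\gamma|\Omega|^{1/2}$, which tends to $0$. For all fixed $k$ and $L$,
$$
\|\langle\mu,\mu'\rangle\|_{L^k}\le C_k\,\rho,\qquad \mathbb E\,e^{L|\langle\mu,\mu'\rangle|}\to1. \tag{6}
$$
The first bound follows from the independence of the three modes. For the second, note that
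$$
|\langle\mu,\mu'\rangle|\le\gamma n_1\big(\langle y_J,y_J'\rangle^2+\langle z_K,z_K'\rangle^2\big)1_{\mathcal E}.
$$
Given $w\in\mathcal E$, the two inner products are independent centered Gaussians with variance at most $6b$, and $\gamma n_1b=O(b/N)\to0$.

**Lemma 2.** *Let $m_\Omega$ be the expected cost per entry of the tile. There is a matrix $A_\Omega$ with*
$$
0\preceq(1-\delta)A_\Omega\preceq\mathrm{Id},\qquad(1-\delta)\operatorname{tr}A_\Omega\le|\Omega|\,\big(\kappa(m_\Omega)+o(1)\big),
$$
*such that, for every conditional expectation $\nu$ of $\mu$, with $\Delta=\mu-\nu$,*
$$
\mathbb E\,\mathrm{KL}(P_\mu\|P_\nu)=\tfrac12\mathbb E\langle\Delta,A_\Omega\Delta\rangle+o(\gamma|\Omega|).
$$

*Proof.* Let $\ell_m(\theta)$ be the log-density at $m$ of the law of $f(\theta+\sqrt{1-\delta}\,Z'')$ with respect to its law at $\theta=0$. For almost every $m$ it is smooth in $\theta$, and
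$$
\nabla\ell_m(\theta)=(1-\delta)^{-1/2}\,\mathbb E\big[Z''\mid f(\theta+\sqrt{1-\delta}\,Z'')=m\big].
$$
For a standard Gaussian vector $g=(g',g'')$, define
$$
\Gamma(g)=\nabla\ell_{f(\sqrt\delta g'+\sqrt{1-\delta}g'')}(\sqrt\delta\,g'),\qquad A_\Omega=\mathbb E\,\Gamma\Gamma^\top,
$$
where expectations also average over the seed. The vector $\sqrt{1-\delta}\,\Gamma$ is the conditional expectation of $g''$ given $g'$ and the output of $f$. Hence $(1-\delta)A_\Omega\preceq\mathrm{Id}$, $\mathbb E[\Gamma\mid g']=0$ and $\mathbb E[\Gamma g''^\top]=\sqrt{1-\delta}\,A_\Omega$.

*Trace.* We have $(1-\delta)\operatorname{tr}A_\Omega=\mathbb E\,\mathsf e(\sqrt\delta Z')$, where
$$
\mathsf e(\theta)=\mathbb E\big\|\mathbb E[Z''\mid f(\theta+\sqrt{1-\delta}Z'')]\big\|^2\in[0,|\Omega|].
$$
The $\chi^2$-divergence of $\mu+\sqrt\delta Z'$ from $\sqrt\delta Z'$ equals $\mathbb Ee^{\langle\mu,\mu'\rangle/\delta}-1$, which vanishes by (6). We may therefore replace $\sqrt\delta Z'$ by $\theta=X_\Omega+\sqrt\delta Z'$, at the price of $o(|\Omega|)$. With this $\theta$ added to the seed, $Z''\mapsto f(\theta+\sqrt{1-\delta}Z'')$ is equivalent to a rule of the same kind as $f$, with expected cost $m_\Omega|\Omega|$. Thus $\mathbb E\,\mathsf e(\theta)\le|\Omega|\kappa(m_\Omega)$.

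*Divergence.* Integrating $\nabla\ell$ along the segment from $\nu+\sqrt\delta Z'$ to $\mu+\sqrt\delta Z'$ gives
$$
\mathrm{KL}(P_\mu\|P_\nu)=\int_0^1\big\langle\Delta,\ \mathbb E_g\Gamma(g+\xi_u)\big\rangle\,du,\qquad \xi_u=\Big(\frac{\mu-u\Delta}{\sqrt\delta},\ \frac{u\Delta}{\sqrt{1-\delta}}\Big).
$$
Write $e^{\langle\xi,g\rangle-\|\xi\|^2/2}=1+\langle\xi,g\rangle+R_\xi(g)$. A Gaussian change of measure and the identities above yield
$$
\mathbb E_g\Gamma(g+\xi_u)=uA_\Omega\Delta+\mathbb E_g[\Gamma R_{\xi_u}].
$$
The first term gives the announced quadratic form. For the second, we average over $(\mu,\nu)$ *before* applying Cauchy–Schwarz in $g$. Let primes denote an independent copy of $(\mu,\nu)$, and put $\sigma=\langle\xi_u,\xi_u'\rangle$. Since $\mathbb E_gR_{\xi_u}R_{\xi_u'}=e^\sigma-1-\sigma$,
$$
\big|\mathbb E\langle\Delta,\mathbb E_g[\Gamma R_{\xi_u}]\rangle\big|^2\le\operatorname{tr}A_\Omega\cdot\mathbb E\big[\langle\Delta,\Delta'\rangle(e^\sigma-1-\sigma)\big].
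$$
Both $\sigma$ and $\langle\Delta,\Delta'\rangle$ are linear combinations, with coefficients $O(1/\delta)$, of $\langle\mu,\mu'\rangle$, $\langle\nu,\mu'\rangle$, $\langle\mu,\nu'\rangle$ and $\langle\nu,\nu'\rangle$. Each of these is a conditional expectation of $\langle\mu,\mu'\rangle$, so it satisfies (6) by Jensen's inequality. Hölder's inequality and $|e^\sigma-1-\sigma|\le\sigma^2e^{|\sigma|}$ bound the last expectation by $C\rho^3$. The remainder is therefore at most
$$
C|\Omega|^{1/2}\rho^{3/2}=C\gamma|\Omega|\,\rho^{1/2}=o(\gamma|\Omega|).\qquad∎
$$

No regularity of $f$ was used. In effect, (6) says that a tile is too small for any encoder to find the spike in it.

### 2.3 Replacing the Tiles

**Lemma 3.** *Let $O_\Omega$ be the enhanced output of the tile, and $Y_\Omega=A_\Omega^{1/2}X_\Omega+Z$. Let $\mathcal G$ be generated by observations that are conditionally independent of both given $w$. Then*
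$$
\int_0^1\big|I(w;O_\Omega\mid\mathcal G_t)-I(w;Y_\Omega\mid\mathcal G_t)\big|\,dt=o(\gamma|\Omega|).
$$

*Proof.* By (5), we may feed both channels with $\mu$. Let $a\mapsto Q_a$ be either channel, and put $\nu=\mathbb E[\mu\mid\mathcal G_t]$ and $\bar Q=\mathbb E[Q_\mu\mid\mathcal G_t]$. The mutual information equals
$$
\mathbb E\,\mathrm{KL}(Q_\mu\|Q_\nu)-\mathbb E\,\mathrm{KL}(\bar Q\|Q_\nu).
$$
By Lemma 2, the first term is the same for both channels up to $o(\gamma|\Omega|)$. Let $V=2\mu+g$ with fresh $g$. By data processing and (2), the second term lies between $0$ and $2\,\mathbb E\|\mathbb E[\mu\mid\mathcal G_t,V]-\nu\|^2$.

Call a family of random vectors of dimension $k$ *negligible* if $\int_0^1\mathbb E\|\cdot\|^2dt=o(k)$. As $\mathcal E^c$ contributes nothing at this scale, it suffices to show that
$$
\mathbb E[x\otimes y_J\otimes z_K\mid\mathcal G_t,V]-\mathbb E[x\otimes y_J\otimes z_K\mid\mathcal G_t] \tag{7}
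$$
is negligible.

Let $v$ be one of $x,y_J,z_K$, of dimension $k\ge b$. By (3), $I(v;V\mid\mathcal G_t)\le2\gamma|\Omega|\le Cb^2/N$. Lemma 1 with $h=\sqrt{b/N}$ then shows that $\mathbb E[v\mid\mathcal G_t,V]-\mathbb E[v\mid\mathcal G_t]$ is negligible.

Next, for any random vector $F$ and any $\sigma$-field $\mathcal H$,
$$
\big\|\mathbb E[v\otimes F\mid\mathcal H]-\mathbb E[v\mid\mathcal H]\otimes\mathbb E[F\mid\mathcal H]\big\|^2\le\|\mathrm{Cov}(v\mid\mathcal H)\|\;\mathbb E[\|F\|^2\mid\mathcal H].
$$
Apply Lemma 1(i) to $\mathcal G$ and to $\mathcal G\vee\sigma(V)$. In both cases $\|\mathrm{Cov}(v\mid\mathcal H)\|$ is at most $\sqrt k=o(k)$ in $L^2(dt\otimes\mathbb P)$. Each term of (7) is thus the tensor product of three conditional means, up to a negligible family. These means are $O(\sqrt k)$ in every $L^q$, and corresponding ones differ negligibly. Hölder's inequality concludes. ∎

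**Theorem 2.** *For every policy within the budget and every $\eta\in(0,1)$, there are tile-diagonal matrices $A$ such that, for large $N$,*
$$
0\preceq A\preceq(1+\eta)\mathrm{Id},\qquad\operatorname{tr}A\le(\kappa+\eta)D,\qquad\mathrm{Err}(O)\ge\mathrm{Err}(A)-o(1).
$$

*Proof.* Let $\widetilde O$ collect the enhanced outputs, and let $A_0=\bigoplus_\Omega A_\Omega$. Since $\kappa(\cdot)$ is concave, hence continuous at the budget, $(1-\delta)\operatorname{tr}A_0\le(\kappa+o(1))D$.

Fix $u\in\{0,\delta\}$. Replace the $O_\Omega$ by the $Y_\Omega$ one tile at a time, with $\mathcal G$ generated by the other tiles and by $Y_{u\mathrm{Id}}$. Lemma 3 gives
$$
\int_0^1\big|I(w;\widetilde O,Y_{u\mathrm{Id}}\mid S_t)-I(w;Y_{A_0+u\mathrm{Id}}\mid S_t)\big|\,dt=o(\gamma D)=o(N).
$$
By (4), the integrand is also $o(N)$ at $t=0$. Subtracting the two cases and using (3) twice,
$$
\tfrac\delta2\beta^2N\,\mathrm{Err}(\widetilde O)\ \ge\ \mathcal I(A_0+\delta\,\mathrm{Id})-\mathcal I(A_0)-o(N)\ \ge\ \tfrac\delta2\beta^2N\,\mathrm{Err}(A_0+\delta\,\mathrm{Id})-o(N).
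$$
Finally, $\mathrm{Err}(O)\ge\mathrm{Err}(\widetilde O)$. Take $A=A_0+\delta\,\mathrm{Id}$ with $\delta$ small. ∎

This theorem holds for every signal strength and every budget.

## 3 Analysis of the Gaussian Model

Inside each tile the matrix $A$ is arbitrary, so the known formulas for spiked tensors [7] do not apply. We derive instead a fixed-point equation with matrix unknowns.

Throughout this section, $A$ is tile-diagonal with $0\preceq A\preceq4\,\mathrm{Id}$, and $\mathcal G=\sigma(Y_A)$. Put $h=(b/N)^{1/4}$. By Lemma 1(i) with $v=w$, we can fix $t\in[0,\sqrt h]$ such that $e_t\le\sqrt h\,N$. Hats denote conditional expectations given $\mathcal G_t$. The *replicas* $w^0=w,w^1,w^2$ are conditionally i.i.d. given $\mathcal G_t$.

### 3.1 Concentration of the Overlaps

As usual [7], concentration of the overlaps comes from that of the log-likelihood. Here we need it simultaneously for exponentially many quadratic forms.

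**Lemma 4.** *Fix $L$. Uniformly over deterministic sets $\mathcal U$ of at most $e^{Lb}$ matrices of size $N\times N$ and norm at most $1$, and over replica indices $i,j$,*
$$
\mathbb E\max_{U\in\mathcal U}\big|\langle w^i,Uw^j\rangle-\mathbb E\langle w^i,Uw^j\rangle\big|=o(N).
$$

*Proof.* If $i=j$, Bernstein's inequality for Gaussian quadratic forms gives the bound $O(\sqrt{Nb})$. Otherwise we may take $(i,j)=(0,1)$.

Let $V$ consist of $w^1$, a matrix maximizing $|\langle w-\hat w,Uw^1\rangle|$, and the corresponding sign. Since $w^1$ is conditionally independent of $w$, we have $I(w;V\mid\mathcal G_t)\le Lb+1$. By Lemma 1(ii) and Cauchy–Schwarz,
$$
\mathbb E\max_U|\langle w-\hat w,Uw^1\rangle|\le\sqrt N\,\big(e_t+2(Lb+1)/h\big)^{1/2}=o(N).
$$
The same argument applies to $\langle\hat w,U(w^1-\hat w)\rangle$. It remains to treat $\langle\hat w,U\hat w\rangle$. Symmetrizing $U$ and splitting it into positive and negative parts, we may assume $0\preceq U\preceq\mathrm{Id}$.

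Add the observation $\sqrt h\,U^{1/2}w+g$. The data are then equivalent to $\Theta(w)$ plus standard Gaussian noise, where
$$
\Theta(w)=(A^{1/2}X,\ \sqrt t\,w,\ \sqrt h\,U^{1/2}w).
$$
Let $F_U$ be their log-likelihood ratio against pure noise. Then $\mathbb E[F_U\mid\mathcal G_t]-F_0$ is the relative entropy of the conditional law of the new observation from $\mathcal N(0,\mathrm{Id})$. By (2),
$$
0\le\tfrac2h\big(\mathbb E[F_U\mid\mathcal G_t]-F_0\big)-\langle\hat w,U\hat w\rangle\le\mathbb E\big[\|\hat w_{t+h}-\hat w_t\|^2\mid\mathcal G_t\big]. \tag{8}
$$
The right side does not depend on $U$ and has mean $e_t=o(N)$.

The gradient of $F_U$ in the data is the posterior mean of $\Theta$, which is $O(\sqrt N)$ in $L^{2b}$ by Jensen's inequality. The Jacobian of $\Theta$ has norm at most $C(1+\|w\|^2/N)$. So the gradient of $F_U$ in $w$ and the noise is $O(\sqrt N)$ in $L^b$. The Gaussian inequality $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ [15], with $q=b$, gives
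$$
\mathbb E\max_{U\in\mathcal U\cup\{0\}}|F_U-\mathbb EF_U|\le Ce^{L}\sqrt{bN}=o(hN).
$$
Together with (8), this proves the lemma. ∎

Define the matrices
$$
Q_1=\mathbb E\,\hat x\hat x^\top,\qquad Q_2=\bigoplus_J\mathbb E\,\hat y_J\hat y_J^\top,\qquad Q_3=\bigoplus_K\mathbb E\,\hat z_K\hat z_K^\top.
$$
Revealing $y$ and $z$ leaves a Gaussian posterior for $x$, with precision at most $1+t+4\gamma\|y\|^2\|z\|^2$. The same holds for the other modes, so $0\preceq Q_\ell\preceq(1-1/C)\mathrm{Id}$.

**Lemma 5.** *Let $M$ be tile-diagonal with $\|M\|\le C$. For any replica indices,*
$$
\mathbb E\big\langle x^{i_1}\otimes y^{i_2}\otimes z^{i_3},\,M(x^{j_1}\otimes y^{j_2}\otimes z^{j_3})\big\rangle=\operatorname{tr}[M(R_1\otimes R_2\otimes R_3)]+o(N^3),
$$
*where $R_\ell=\mathrm{Id}$ if $i_\ell=j_\ell$ and $R_\ell=Q_\ell$ otherwise.*

*Proof.* The tile $(J,K)$ contributes $\langle x^{i_1},Ux^{j_1}\rangle$, where the matrix $U$ is a 4-linear function of $(y_J^{i_2},y_J^{j_2},z_K^{i_3},z_K^{j_3})$ with norm at most $C$.

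Regard $\langle x^{i_1},Ux^{j_1}\rangle-\operatorname{tr}(UR_1)$ as a random 4-linear form in deterministic arguments. Its norm is at most twice its maximum over $\frac18$-nets of the four unit spheres, and there are $e^{O(b)}$ such quadruples. By Lemma 4 this norm is $o(N)$ in $L^1$. It is $O(N)$ in $L^4$, hence $o(N)$ in $L^2$. By Cauchy–Schwarz, replacing the contribution of the tile by $\operatorname{tr}(UR_1)$ costs $o(N)|J||K|$ in expectation, and $o(N^3)$ in total.

For fixed $K$, the sum over $J$ now reads $\langle y^{i_2},U'y^{j_2}\rangle$. Here $U'$ is block-diagonal and bilinear in $(z_K^{i_3},z_K^{j_3})$, with norm at most $Cn_1$. The same argument replaces it by $\operatorname{tr}(U'R_2)$. What remains is a bilinear form in $(z^{i_3},z^{j_3})$ with a deterministic block-diagonal matrix, whose expectation is the announced trace. ∎

### 3.2 Fixed-Point Equation

Let $(u_{\ell,i})_i$ be the eigenvalues of $Q_\ell$, and $\bar u_\ell$ their average. Let $a_{ijk}\ge0$ be the diagonal entries of $A$ in the product of the three eigenbases, so that $\sum a_{ijk}=\operatorname{tr}A$.

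**Proposition 1.** *For every bounded function $\psi$ on $[0,1]$,*
$$
\sum_i\frac{u_{1,i}\,\psi(u_{1,i})}{1-u_{1,i}}=\gamma\sum_{i,j,k}a_{ijk}\,\psi(u_{1,i})\,u_{2,j}\,u_{3,k}+o(N), \tag{9}
$$
*and likewise for the other two modes. Moreover,*
$$
1-\mathrm{Err}(A)\le1-\mathrm{Err}(Y_A,S_t)=\bar u_1\bar u_2\bar u_3+o(1). \tag{10}
$$

*Proof.* Let $\Lambda=\psi(Q_1)(\mathrm{Id}-Q_1)^{-1}$, which has bounded norm. Stein's lemma in the variable $x$, with the noises fixed, gives
$$
\operatorname{tr}(\Lambda Q_1)=\mathbb E\langle x,\Lambda\hat x\rangle=\mathbb E\operatorname{div}_x(\Lambda\hat x).
$$
The derivative in $x_i$ of the unnormalized log-posterior at a point $w'$ is $\gamma\langle x'\otimes y'\otimes z',A(\mathbf e_i\otimes y\otimes z)\rangle+tx_i'$, where $\mathbf e_i$ is the $i$-th basis vector. Hence
$$
\operatorname{tr}(\Lambda Q_1)=\gamma\,\mathbb E\big\langle x^1\otimes y^1\otimes z^1-x^2\otimes y^2\otimes z^2,\ A(\Lambda x^1\otimes y^0\otimes z^0)\big\rangle+O(tN).
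$$
By Lemma 5, the right side equals $\gamma\operatorname{tr}[A(\Lambda(\mathrm{Id}-Q_1)\otimes Q_2\otimes Q_3)]+o(N)$. This is (9). For the other modes $\Lambda$ is block-diagonal, so Lemma 5 still applies. Equation (10) follows from Lemma 5 with $M=\mathrm{Id}$. ∎

### 3.3 Optimal Spike Recovery

We first describe the solutions of (1). For $s>0$, let $r_\ell(s)\in(0,1)$ solve $c_\ell r^2/(1-r)=s$. This triple solves (1) with $\lambda=s/(r_1r_2r_3)$, and every solution arises in this way. Put
$$
\phi(r)=\frac{1-r}{2-r},\qquad\Sigma=\sum_\ell\phi(r_\ell).
$$
Then $d\log r_\ell/d\log s=\phi(r_\ell)$ and $d\log\lambda/d\log s=1-\Sigma$, and $\Sigma$ decreases from $3/2$ to $0$. So (1) has two solutions when $\lambda$ exceeds a minimal value, and none below it. The larger one has product $\pi(\lambda)$, which is continuous and increasing. The smaller one has a strictly decreasing product $\pi_-(\lambda)$. If $\min_\ell r_\ell\ge e^{-1/3}$, then $\Sigma\le3\phi(e^{-1/3})<1$. Such triples lie on the larger branch, and they correspond to $\lambda\ge\beta_0^2$.

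**Theorem 3.** *Let $\kappa>0$ be any number such that $\lambda=\kappa\beta^2>\beta_0^2$.*

*(i) If $A$ is tile-diagonal, $0\preceq A\preceq4\,\mathrm{Id}$ and $\operatorname{tr}A\le\kappa D$, then $\liminf\mathrm{Err}(A)\ge1-\pi(\lambda)$.*

*(ii) We have $\mathrm{Err}(\kappa\,\mathrm{Id})\to1-\pi(\lambda)$.*

*Proof of (i).* Write $\pi=\pi(\lambda)$ and $s=\lambda\pi$. We use (9) with the functions
$$
\psi_\ell(u)=u(\alpha_\ell-\log u),\qquad\alpha_\ell=\phi(r_\ell)/\Sigma+\log r_\ell.
$$
Both $\phi(r)$ and $-\log(r)/\phi(r)$ decrease on $(0,1)$. Since every $r_m\ge e^{-1/3}$,
$$
\Sigma\cdot\frac{-\log r_\ell}{\phi(r_\ell)}\le3\phi(e^{-1/3})\cdot\frac{1/3}{\phi(e^{-1/3})}=1,
$$
so $\alpha_\ell\ge0$. Also $\sum_\ell\alpha_\ell=1+\log\pi$. For $u_1,u_2,u_3\in[0,1]$ with product $P$, we therefore have
$$
\psi_1(u_1)u_2u_3+u_1\psi_2(u_2)u_3+u_1u_2\psi_3(u_3)=P\big(1-\log(P/\pi)\big)\le\pi.
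$$
Add the three equations (9), and set $G_\ell(u)=u\psi_\ell(u)/(1-u)$. Whatever the weights $a_{ijk}$,
$$
\sum_\ell\sum_iG_\ell(u_{\ell,i})\le\gamma\pi\operatorname{tr}A+o(N)\le sN+o(N). \tag{11}
$$
Each $G_\ell$ is convex, because $\alpha_\ell\ge0$ and
$$
G_\ell(u)=\alpha_\ell\frac{u^2}{1-u}+\int_0^1\frac{u^2}{\tau+(1-\tau)u}\,d\tau.
$$
A direct computation gives $\sum_\ell c_\ell G_\ell(r_\ell)=s$ and $c_\ell r_\ell G_\ell'(r_\ell)=s(1/\Sigma-1)$. The last quantity is positive and does not depend on $\ell$. Bounding each $G_\ell$ from below by its tangent at $r_\ell$ turns (11) into
$$
\sum_\ell\bar u_\ell/r_\ell\le3+o(1).
$$
The inequality of arithmetic and geometric means gives $\bar u_1\bar u_2\bar u_3\le\pi+o(1)$, and (10) concludes. ∎

*Proof of (ii).* This is the known replica-symmetric value, proved in [7] for bounded priors. We give a short derivation by the Maxwell construction [16].

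The model $Y_{\kappa\mathrm{Id}}$ depends only on $\lambda$. Let $1-p_N(\lambda)$ be its error, for any $\lambda>0$. The functions $p_N$ are nondecreasing, so it suffices to identify each subsequential pointwise limit $p$.

By (3), (4) and (10), for every $\eta>0$,
$$
p_N(\lambda)-o(1)\le\bar u_1\bar u_2\bar u_3\le p_N(\lambda+\eta)+o(1).
$$
By rotation invariance, $Q_\ell=\bar u_\ell\mathrm{Id}$. Equation (9) with $\psi(u)=u$ then shows that the limit points of $(\bar u_\ell)$ satisfy (1) or vanish. At each of its continuity points, $p$ thus equals $0$, $\pi_-$ or $\pi$. Since $p$ is nondecreasing and $\pi_-$ is strictly decreasing, there is $\lambda_c\le\infty$ such that $p=0$ below $\lambda_c$ and $p=\pi$ above it.

On the larger branch, define
$$
\Phi(\lambda)=\frac\lambda2\pi(\lambda)+\frac12\sum_\ell c_\ell\big(r_\ell+\log(1-r_\ell)\big).
$$
Equation (1) gives $\Phi'=\pi/2$. By the I-MMSE relation, $\mathcal I/N$ tends to $\lambda/2$ below $\lambda_c$, and to $\lambda/2-\Phi(\lambda)+\Phi(\lambda_c)$ above it. On the other hand, revealing two of the three factors in turn gives
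$$
\mathcal I/N\le\tfrac12\sum_\ell c_\ell\log(1+\lambda/c_\ell).
$$
Hence $\lambda_c<\infty$. As $\lambda\to\infty$, we have $1-r_\ell\sim c_\ell/\lambda$, so $\lambda/2-\Phi(\lambda)=\frac12\sum_\ell c_\ell\log(\lambda/c_\ell)+o(1)$. Comparing the two expressions gives $\Phi(\lambda_c)\le0$.

Finally, $\Phi=\frac s2\big(1-\sum_\ell\chi(r_\ell)\big)$ with
$$
\chi(r)=-\frac{(1-r)(r+\log(1-r))}{r^2}=\frac12-\sum_{k\ge1}\frac{r^k}{(k+1)(k+2)}.
$$
Three terms of the series show that $\chi(r)<0.32$ for $r\ge e^{-1/3}$. So $\Phi>0$ on $[\beta_0^2,\infty)$, and $\lambda_c<\beta_0^2$. ∎

**Remark 1.** Diagonal matrices with entries in $\{0,1\}$ are allowed in (i). Together with Proposition 2 below, this shows that when $\sqrt\varepsilon\,\beta>\beta_0$, no data-independent mask with $\varepsilon D$ entries beats the uniformly random mask of [1].

## 4 Performance vs. Memory Trade-Off

### 4.1 Proof of Theorem 1

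For the lower bound, combine Theorem 2 with Theorem 3(i), applied with $\kappa+\eta$, and let $\eta\to0$.

For the converse, fix a rule $f$ of length $p$ and gain $\kappa_f$. Precede it by a uniformly random signed permutation, which is added to the seed. The gain and the cost on $Z$ are unchanged, and $G=\mathbb E[Z\mid f(Z)]$ now has covariance $\kappa_f\mathrm{Id}$. Apply this rule to disjoint groups of $p$ entries along the fibers of the first mode, and drop the $O(N^2)$ entries left over. The next statement is a form of channel universality [6].

**Proposition 2.** *If $\kappa_f\beta^2>\beta_0^2$, this policy satisfies $\limsup\mathrm{Err}(O)\le1-\pi(\kappa_f\beta^2)$.*

*Proof.* The likelihood ratio of $f(a+Z)$ against $f(Z)$ is $L_a=\mathbb E[e^{\langle a,Z\rangle-\|a\|^2/2}\mid f(Z)]$. For $\|a\|\le1$,
$$
\|L_a-1-\langle a,G\rangle\|_{L^2}\le C\|a\|^2,\qquad\|L_a-1\|_{L^3}\le C\|a\|.
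$$
Uniformly in $L\ge0$, we have $L\log L-L+1=\frac12(L-1)^2+O(|L-1|^3)$. So, for a random $a$ in the unit ball, the relative entropy of the law of $f(a+Z)$ from that of $f(Z)$ is $\frac{\kappa_f}2\|\mathbb Ea\|^2+O(\mathbb E\|a\|^3)$.

Let $\Pi$ be a group. Apply this formula to point masses and to the law of $X_\Pi$ given other observations $\mathcal G$, and subtract. The event $\|X_\Pi\|>1$ is removed as in (5). We obtain
$$
I(w;f(T_\Pi)\mid\mathcal G)=\tfrac{\kappa_f}2\,\mathbb E\|X_\Pi-\mathbb E[X_\Pi\mid\mathcal G]\|^2+O(N^{-3}). \tag{12}
$$
Let $O^\eta$ be obtained from $O$ by erasing each group independently with probability $\eta$. The same computation applies to the erased rule and to the Gaussian channel $Y_{(1-\eta)\kappa_f\mathrm{Id}}$, both with $(1-\eta)\kappa_f$ in place of $\kappa_f$. Exchanging them group by group gives
$$
I(w;O^\eta)=\mathcal I((1-\eta)\kappa_f\mathrm{Id})+O(1),
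$$
also for $\eta=0$. Restoring the erased groups one at a time, (12) yields
$$
I(w;O)-I(w;O^\eta)\ge\tfrac12\eta\kappa_f\beta^2N\,\mathrm{Err}(O)-O(1).
$$
By (3), the left side is at most $\frac12\eta\kappa_f\beta^2N\,\mathrm{Err}((1-\eta)\kappa_f\mathrm{Id})+O(1)$. Use Theorem 3(ii) and let $\eta\to0$. ∎

We can choose $f$ within the budget, with bounded cost and with $\kappa_f$ arbitrarily close to $\kappa$. The law of $T_\Pi$ tends to that of $Z$ in total variation, so the policy is within the budget too. Theorem 1 is proved. ∎

### 4.2 The Gain of Data-Dependent Puncturing

Random puncturing has gain $\varepsilon$. Hard thresholding keeps the entries with $|Z|>\tau$, where $\mathbb P(|Z|>\tau)=\varepsilon$, and has gain $\kappa_{\rm ht}(\varepsilon)=\mathbb E[Z^21_{|Z|>\tau}]$. For instance, $\kappa_{\rm ht}(0.1)\approx0.44$. One can do better still, because the mask itself can carry a description of the discarded entries. This is the idea behind coding for memories with defective cells [17].

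**Theorem 4.** *For $\varepsilon\in(0,1)$,*
$$
\kappa_{\rm p}(\varepsilon)=\sup\big\{1-\mathbb E[(1-B)(Z-U)^2]\big\}, \tag{13}
$$
*where the supremum is over real random variables $Z\sim\mathcal N(0,1)$, $B\in\{0,1\}$ and $U$ such that $\mathbb EB\le\varepsilon$, $BU=0$ and $I(Z;B,U)\le H(B)$. Moreover:*

*(i) hard thresholding has the largest gain among rules of length one with expected cost at most $\varepsilon$;*

*(ii) $\kappa_{\rm p}(\varepsilon)>\kappa_{\rm ht}(\varepsilon)$ for every $\varepsilon\in(0,1)$;*

*(iii) $\kappa_{\rm p}(\varepsilon)\sim\kappa_{\rm ht}(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof. Upper bound in (13).* Take a rule with seed $\omega$, and let $U_i=(1-B_i)\mathbb E[Z_i\mid f(Z)]$. Write $\mathsf h$ for differential entropy. Applying the chain rule first to the kept entries and then to the others,
$$
\sum_i\big(\mathsf h(Z_i)-H(B_i)\big)\le\mathsf h(Z\mid B,\omega)\le\sum_i\mathsf h(Z_i\mid B_i,U_i).
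$$
Thus $\sum_iI(Z_i;B_i,U_i)\le\sum_iH(B_i)$. Draw $i$ uniformly at random. Since $Z_i$ is independent of $i$, the triple $(Z_i,B_i,U_i)$ is admissible, and its value is the gain of the rule.

*Lower bound in (13).* Clip $U$, and mix the law of $(B,U)$ given $Z$ with a small weight of random puncturing at rate $\varepsilon/2$. We may then assume that $U$ is bounded, that $\mathbb EB<\varepsilon$, and that $I(Z;B,U)<R'<H(B)$ for some $R'$.

Put in the seed $\lceil e^{pR'}\rceil$ independent codewords $(B^j,U^j)$, each made of $p$ i.i.d. copies of $(B,U)$. Consider the experiment in which $j$ is uniform and $Z$ is drawn coordinatewise from the law of $Z$ given $(B^j,U^j)$. Since $R'>I(Z;B,U)$, the soft-covering lemma [18] says that the law of $Z$ given the codebook is within $o(1)$ of $\mathcal N(0,\mathrm{Id}_p)$ in expected total variation, as $p\to\infty$.

Our rule draws $j$ from its conditional law given $Z$ in this experiment, and uses the mask $B^j$. Since $R'<H(B)$, no other codeword has the same mask, with probability tending to one. The mask then reveals $U^j$. The cost and the squared error per entry are uniformly integrable, so they converge to $\mathbb EB$ and $\mathbb E[(1-B)(Z-U)^2]$.

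*(i)* Given the seed, a discarded entry is estimated by a constant $u$. The squared error plus $\tau^2$ times the cost has mean at least $\mathbb E\min((Z-u)^2,\tau^2)\ge\mathbb E\min(Z^2,\tau^2)$. Hard thresholding attains this value.

*(ii)* Apply hard thresholding to $k+1$ entries. Then make the parity of the number of kept entries among the first $k$ encode the sign of $Z_{k+1}$. When necessary, do so by changing the status of the entry $i\le k$ for which $Z_i^2$ is closest to $\tau^2$.

Estimating the discarded entries by zero, the squared error plus $\tau^2$ times the cost increases in mean by at most $\mathbb E\min_{i\le k}|Z_i^2-\tau^2|$. This tends to $0$ as $k\to\infty$. Knowing the sign of $Z_{k+1}$ lowers the error by the constant $(1-\varepsilon)\,\mathbb E\big[|Z|\;\big|\;|Z|\le\tau\big]^2$. For large $k$, the cost and gain of this rule thus lie strictly above the tangent to $\kappa_{\rm ht}$ at $\varepsilon$, whose slope is $\tau^2$. Use this rule with a small probability, and otherwise use hard thresholding with the threshold adjusted to restore the cost $\varepsilon$. The resulting gain exceeds $\kappa_{\rm ht}(\varepsilon)$.

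*(iii)* We have $\kappa_{\rm ht}(\varepsilon)\ge\varepsilon\tau^2\sim2\varepsilon\log(1/\varepsilon)$. The value in (13) equals $\mathbb E[BZ^2+2UZ-U^2]$. Fix $\alpha\in(0,1)$, and apply the Donsker–Varadhan inequality, given $(B,U)$, to the function $\frac\alpha2(BZ^2+2UZ-U^2)$. This gives
$$
\alpha\,\mathbb E[BZ^2+2UZ-U^2]\le2H(B)-\varepsilon\log(1-\alpha).
$$
Let $\varepsilon\to0$, and then $\alpha\to1$. ∎

Under a strong memory limitation, looking at the data therefore divides the number of entries needed for a given accuracy by a logarithmic factor. In the regime of Theorem 1, no policy gains more.

### 4.3 Very Small Budgets

A rule repeated over the whole tensor has effective strength $\sqrt{\kappa_f}\,\beta$, which suggests that recovery requires $\kappa\gtrsim\beta^{-2}$. The true threshold is lower, so Theorem 1 cannot extend to all values of $\sqrt\kappa\,\beta$.

**Theorem 5.** *If $\kappa\beta^3<\sqrt{c_1c_2c_3}$, every policy within the budget has $\mathrm{Err}(O)\to1$. Conversely, there is $C_0$, depending only on $(c_1,c_2,c_3)$, such that if $\beta\ge C_0$ and $\kappa\beta^3\ge C_0$, some policy within the budget has $\limsup\mathrm{Err}(O)<1$.*

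*Proof.* Take $A$ from Theorem 2, and let $\zeta$ be a limit point of $\frac\gamma N\sum a_{ijk}u_{1,i}u_{2,j}u_{3,k}$. Equation (9) with $\psi(u)=u$ gives $\sum_iu_{\ell,i}^2\le(\zeta+o(1))N$ for each $\ell$. We also have $\sum a_{ijk}\le(\kappa+\eta)D$ and $\sum a_{ijk}^2\le(1+\eta)(\kappa+\eta)D$. Bounding the $u_{\ell,i}$ by one, and separately using Cauchy–Schwarz,
$$
\zeta\le(\kappa+\eta)\beta^2,\qquad\zeta^2\le\frac{(1+\eta)(\kappa+\eta)\beta^4}{c_1c_2c_3}\,\zeta^3.
$$
If $\zeta>0$, these imply $c_1c_2c_3\le(1+\eta)(\kappa+\eta)^2\beta^6$, which is false for small $\eta$. So $\zeta=0$, every $\bar u_\ell$ tends to $0$, and (10) concludes.

For the converse, put $\alpha=2\beta_0/\beta$. Select a fraction $\alpha+o(1)$ of $[n_1]$ and of each block $J$ and $K$. The selected sub-tensor is a spiked tensor of asymptotically the same shape, with strength $\alpha\beta+o(1)=2\beta_0+o(1)$. We store the signs of its entries. This rule has gain $0.63\ldots>1/4$, so Proposition 2 shows that a positive fraction of the energy of $X$ is recovered.

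As a quantization policy, this costs $R=\alpha^3$. To realize it by puncturing, let $L$ be the largest integer with $L2^{-L}\ge2\alpha^3$. Split each tile, up to a vanishing fraction, into groups of $2^L$ entries containing at most $L$ selected ones. Keep one entry per group, at a position that encodes the signs of the selected entries. Then $\varepsilon=2^{-L}$ and $\varepsilon\log(1/\varepsilon)=O(\alpha^3)$. In both cases the budget used has $\kappa=O(\beta^{-3})$, by Theorem 4(iii) in the second. As $\kappa$ is nondecreasing in the budget, the claim follows. ∎

## 5 Conclusion and Perspectives

When $\sqrt\kappa\,\beta>\beta_0$, the trade-off between performance and memory is determined exactly, over all tile-wise policies and all estimators. The dilation $\sqrt\varepsilon$ of random puncturing becomes $\sqrt{\kappa_{\rm p}(\varepsilon)}$ for the best data-dependent mask, and $\sqrt{1-4^{-R}}$ for the best quantizer. It is approached by a rule of fixed length that ignores the signal.

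Three questions remain open. Below $\beta_0$, Theorem 2 still bounds every policy by a linear design and Theorem 5 locates the threshold up to a constant, but the exact optimum is unknown. Our tiles are short in two modes, which excludes rules acting on entire slices. Finally, the optimal estimator here is the posterior mean, which is not expected to be computable in polynomial time at constant $\beta$. The corresponding trade-off for efficient estimators is unknown.
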